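# Sharp Solvability Conditions for the Mean Field Game between a Broker and Informed Traders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the mean field game of Bergault and Sánchez-Betancourt, in which a broker with permanent price impact $b$ faces a continuum of informed traders, has a Nash equilibrium. We keep the assumption $2a^B\ge b$ on the broker's terminal penalty and drop the other smallness conditions on $b$. When the traders share the same inventory penalties, an equilibrium exists if and only if the horizon is shorter than the first zero of an explicit function. It is then unique and available in closed form. For such traders, we find an elementary inequality that is necessary and sufficient for existence under all terminal penalties and all running penalties of the broker. It holds on every horizon if $b^2(1/\eta^I-1/\eta^B)\le c_\star\phi^I$, and the constant $c_\star\approx27.2$ is optimal. Here $\eta^I,\eta^B$ are the transaction costs of the traders and the broker, and $\phi^I$ is the traders' running penalty. For arbitrarily distributed penalties, there is a unique equilibrium on every horizon if $\eta^I\ge\eta^B$, or if $b^2\le16\eta^I\phi^I$ almost surely.

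## 1 Introduction

A broker who hedges the orders of informed clients moves the price in the direction of their trades. The clients anticipate this and trade more, which gives the broker more to hedge. Whether this feedback is compatible with a Nash equilibrium is a basic question for models of over-the-counter liquidity provision.

Cartea and Sánchez-Betancourt [7] modelled the interaction between a broker and an informed client. Bergault and Sánchez-Betancourt [3] formulated a mean field Nash game with many clients and reduced it to a non-symmetric Riccati equation; we refer throughout to the first arXiv version of their paper. They assume $2a^B\ge b$, which makes the broker's problem concave, and they solve the Riccati equation when
$$b\le\min\{2\eta^B,\ 2\eta^I,\ 4\phi^B,\ 4\,\mathbb E[\phi^I]\}.\tag{1.1}$$
Here $b$ is the permanent impact, and $\eta$, $\phi$ and $a$ denote transaction costs, running penalties and terminal penalties. The superscripts $B$ and $I$ refer to the broker and to the informed traders.

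Later work on related games also relies on sufficient conditions. With transient impact, Cartea et al. [6] restrict the parameters or the horizon, and Wu and Jaimungal [12] treat partial information on short horizons. Bergault et al. [2] solve a Stackelberg game with an informed broker for small permanent impact. Boyce and Neuman [4] study competing dealers under the assumption that a time-dependent matrix remains invertible. Weak interaction conditions also appear in the liquidation games of Cardaliaguet and Lehalle [5], for heterogeneous preferences, and of Chen et al. [9]. We are not aware of a necessary and sufficient condition for the game in [3].

We prove the following results for that game, always assuming $2a^B\ge b$.

1. Suppose that the traders share the same penalties. There is an explicit critical horizon $T^\star\in(0,\infty]$ such that an equilibrium exists if and only if $T<T^\star$. It is then unique and given in closed form (Theorem 3.8).
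2. For such traders, a single elementary inequality is necessary and sufficient for existence under all values of $a^I,a^B,\phi^B$ (Theorem 3.9). It holds for every $T$ when
$$b^2\Big(\frac1{\eta^I}-\frac1{\eta^B}\Big)\le c_\star\,\phi^I,\qquad c_\star=4\min_{s>0}\Big(\frac{s\cosh s}{\cosh s-1}\Big)^2\approx27.2,\tag{1.2}$$
and $c_\star$ cannot be increased (Corollary 3.10).
3. For any distribution of penalties, there is a unique equilibrium on every horizon if $\eta^I\ge\eta^B$, or if $b^2\le16\eta^I\phi^I$ almost surely (Theorem 3.6).

For identical penalties, (1.1) implies $b^2\le8\eta^I\phi^I$, so each of the last two results strictly extends the existence result of [3]. For heterogeneous penalties, we show that (1.1) does not guarantee existence (Proposition 4.1).

Several of our tools are classical. The optimality conditions are those of [3], obtained there with the variational method of Casgrain and Jaimungal [8]. Determinant criteria for linear forward-backward systems and Riccati equations are found in Yong [13] and Freiling [10], and Bensoussan et al. [1] use a vanishing determinant to exhibit an unsolvable linear-quadratic mean field game. For differential equations satisfied by minors, see Muldowney [11]. Our main new ingredients are a renewal identity that identifies the least favourable penalties, and two maximum principle arguments for heterogeneous populations.

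Section 2 recalls the game. Section 3 derives the optimality conditions and proves the results above. Section 4 gives examples, and Section 5 closes with the questions left open.

## 2 The game with a mean field of informed traders

### 2.1 Framework

Fix $T>0$. The probability space carries four independent objects:

- two Brownian motions $W^\alpha$ and $W^I$;
- a pair $(k^I,\sigma^I)$ of positive random variables with $\mathbb E[(\sigma^I)^2]<\infty$;
- the type $\theta=(a^I,\phi^I)$ of the representative trader, with an arbitrary law on $(0,\infty)^2$.

They generate the completed filtration $\mathbb F$, in which both pairs are known at time zero. We write $\mathbb F^\alpha$ for the completed filtration of $W^\alpha$. Given constants $k^\alpha,\sigma^\alpha>0$, the common and private signals are
$$\alpha_t=\sigma^\alpha\int_0^te^{-k^\alpha(t-s)}\,dW^\alpha_s,\qquad\alpha^I_t=\sigma^I\int_0^te^{-k^I(t-s)}\,dW^I_s.$$
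The admissible set $\mathcal A$ consists of the $\mathbb F$-progressive processes $\nu$ with $\mathbb E\int_0^T\nu_t^2\,dt<\infty$. We identify processes that agree $\mathbb P\otimes dt$-almost everywhere.

### 2.2 Optimisation problems and definition of equilibria

Throughout, $b,\eta^I,\eta^B,\phi^B>0$ and $2a^B\ge b$. Given the broker's speed $\nu^B$ in the lit market, the representative trader chooses $\nu^I\in\mathcal A$. She holds $Q^I_t=\int_0^t\nu^I_s\,ds$ and maximises
$$H^I(\nu^I)=\mathbb E\Big[\int_0^T\big\{Q^I_t(b\nu^B_t+\alpha_t+\alpha^I_t)-\eta^I(\nu^I_t)^2-\phi^I(Q^I_t)^2\big\}dt-a^I(Q^I_T)^2\Big]\in[-\infty,\infty).$$
Given the average speed $\bar\nu$ of his clients, the broker chooses $\nu^B\in\mathcal A$. He holds $\bar Q^B_t=\int_0^t(\nu^B_s-\bar\nu_s)\,ds$ and maximises
$$H^B(\nu^B)=\mathbb E\Big[\int_0^T\big\{\bar Q^B_t(b\nu^B_t+\alpha_t)-\eta^B(\nu^B_t)^2-\phi^B(\bar Q^B_t)^2\big\}dt-a^B(\bar Q^B_T)^2\Big].$$
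These are the functionals of [3]. We have omitted the broker's fee income, which does not depend on his control.

**Definition 2.1.** An equilibrium is a pair $(\nu^I,\nu^B)\in\mathcal A^2$ such that $\nu^I$ maximises $H^I$ given $\nu^B$, and $\nu^B$ maximises $H^B$ given $\bar\nu_t=\mathbb E[\nu^I_t\mid\mathcal F^\alpha_t]$.

This is Definition 3.1 of [3], with the conditional law of $\nu^I$ left implicit. We write $\bar Q_t=\int_0^t\bar\nu_s\,ds$ and
$$\beta=\frac b{2\eta^I},\quad\delta=\frac b{2\eta^B},\quad g=\frac{\phi^I}{\eta^I},\quad h=\frac{\phi^B}{\eta^B},\quad A=\frac{a^I}{\eta^I},\quad C=\frac{2a^B-b}{2\eta^B}\ge0.$$
Only $g$ and $A$ depend on $\theta$.

### 2.3 Limitations of averaging over types

The aggregate system in [3] replaces $\mathbb E[\phi^IQ^I_t\mid\mathcal F^\alpha_t]$ by $\mathbb E[\phi^I]\,\bar Q_t$, and likewise for $a^I$. This is exact when $\theta$ is constant. In general a trader's inventory depends on her type, so we keep one equation for each type.

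## 3 Existence and uniqueness of equilibria

### 3.1 A decomposition of admissible controls

Let $\mathcal H_\tau=L^2(0,\tau)$, with norm $\|\cdot\|$. On this space let $Vu(t)=\int_0^tu$, so that $V^*u(t)=\int_t^\tau u$ and $\|V\|\le\tau$. Since $\langle u,(V+V^*)u\rangle=(\int_0^\tau u)^2$, the symmetric operators
$$K_\theta=gV^*V+A(V+V^*),\qquad K_B=hV^*V+C(V+V^*)$$
are non-negative.

**Lemma 3.1.** *Every $\nu\in\mathcal A$ has a unique representation*
$$\nu_t=\nu^\circ(t)+\int_0^t\nu^s(t-s)\,dW^\alpha_s+\int_0^t\tilde\nu^s(t-s)\,dW^I_s,$$
*where $\nu^\circ\in\mathcal H_T$ is $\mathcal F_0$-measurable and $\nu^s,\tilde\nu^s\in\mathcal H_{T-s}$ are progressive in $s$. We call these the kernels of $\nu$. They satisfy*
$$\mathbb E\Big[\int_0^T\nu_t^2\,dt\,\Big|\,\mathcal F_0\Big]=\|\nu^\circ\|^2+\mathbb E\Big[\int_0^T\big(\|\nu^s\|^2+\|\tilde\nu^s\|^2\big)ds\,\Big|\,\mathcal F_0\Big],$$
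*and any kernels for which the right-hand side is integrable define an element of $\mathcal A$. The kernels of $\int_0^\cdot\nu$ are obtained by applying $V$. Those of $\mathbb E[\nu_t\mid\mathcal F^\alpha_t]$ are $\mathbb E[\nu^\circ]$, $\mathbb E[\nu^s\mid\mathcal F^\alpha_s]$ and $0$.*

*Proof.* Apply the martingale representation theorem to the coordinates of $\nu\in L^2(\Omega;\mathcal H_T)$ in an orthonormal basis. Since $\nu$ is adapted, the integrands in the resulting representation of $\nu_t$ vanish for $s>t$. The other claims follow from the Itô isometry, the stochastic Fubini theorem, and the independence of $W^\alpha$ from $(\mathcal F_0,W^I)$. ∎

### 3.2 The informed trader's optimality condition

**Lemma 3.2.** *Given $\nu^B\in\mathcal A$, the functional $H^I$ has a unique maximiser. Each of its kernels equals $\beta(I+K_\theta)^{-1}V^*\ell$, where $\ell$ is the corresponding kernel of $\nu^B+(\alpha+\alpha^I)/b$.*

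*Proof.* Let $j(u,\ell)=2\beta\langle Vu,\ell\rangle-\langle u,(I+K_\theta)u\rangle$. As $\theta$ is $\mathcal F_0$-measurable, Lemma 3.1 and the Itô isometry give
$$\frac{H^I(\nu)}{\eta^I}=\mathbb E\Big[j(\nu^\circ,\ell^\circ)+\int_0^T\big(j(\nu^s,\ell^s)+j(\tilde\nu^s,\tilde\ell^s)\big)ds\Big].$$
The function $j(\cdot,\ell)$ is strictly concave, and its Gâteaux derivative vanishes at $u=\beta(I+K_\theta)^{-1}V^*\ell$. At this point $\|u\|\le\beta T\|\ell\|$ and $0\le j\le\beta^2T^2\|\ell\|^2$. These kernels therefore define an admissible control with finite value, and every other control has a smaller value. ∎

### 3.3 The broker's optimality condition

**Lemma 3.3.** *Given $\bar\nu\in\mathcal A$, the functional $H^B$ has a unique maximiser. Each of its kernels $v$ is determined from the corresponding kernels $u$ of $\bar\nu$ and $f$ of $\alpha/b$ by*
$$v+K_B(v-u)=\delta V^*(u+f).\tag{3.1}$$

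*Proof.* We have $\int_0^T\bar Q^B\nu^B\,dt=\int_0^T\bar Q^B\bar\nu\,dt+\frac12(\bar Q^B_T)^2$. Hence $H^B/\eta^B$ decomposes as in the previous proof, with $j$ replaced by
$$2\delta\langle V(v-u),u+f\rangle-\|v\|^2-\langle v-u,K_B(v-u)\rangle.$$
This expression is strictly concave in $v$, and (3.1) is its first-order condition. The solution is a linear function of $(u,f)$, bounded uniformly for $\tau\le T$, so it defines an admissible control. ∎

### 3.4 The mean field system and the critical horizon

On $\mathcal H_\tau$, define
$$R=\mathbb E[(I+K_\theta)^{-1}],\qquad M=\beta(K_B+\delta V^*)RV^*,\qquad L_\tau=I+K_B-M,\qquad G_\tau=M+\delta V^*,$$
and let $f_\star(t)=(\sigma^\alpha/b)e^{-k^\alpha t}$.

**Lemma 3.4.** *A control $\nu^B\in\mathcal A$ belongs to an equilibrium if and only if it is $\mathbb F^\alpha$-adapted and*
$$L_T\nu^{B,\circ}=0,\qquad L_{T-s}\nu^{B,s}=G_{T-s}f_\star\quad\mathbb P\otimes ds\text{-a.e.}$$
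*In that case $\nu^I$ is determined by Lemma 3.2.*

*Proof.* By Lemma 3.3, the best response to an $\mathbb F^\alpha$-adapted $\bar\nu$ is $\mathbb F^\alpha$-adapted. We may thus assume that $\nu^B$ is $\mathbb F^\alpha$-adapted, and hence independent of $\theta$. By Lemmas 3.1 and 3.2, the average best response $\bar\nu$ of the traders has kernels $\beta RV^*\nu^{B,\circ}$, $\beta RV^*(\nu^{B,s}+f_\star)$ and $0$. Substituting these into (3.1) gives the claim. ∎

Put $u_\theta=\beta(I+K_\theta)^{-1}V^*(v+f)$. Differentiating this relation and (3.1), we see that $L_\tau v=G_\tau f$ is equivalent to the deterministic system
$$\begin{cases}x_\theta'=u_\theta,\qquad\ \ u_\theta'=gx_\theta-\beta(v+f),&x_\theta(0)=0,\quad u_\theta(\tau)=-Ax_\theta(\tau),\\ y'=v-u,\quad\ \ v'=hy-\delta(u+f),&y(0)=0,\quad\ \ v(\tau)=-Cy(\tau),\end{cases}\tag{3.2}$$
where $u=\mathbb E[u_\theta]$. We also write $x=\mathbb E[x_\theta]$. When $f=0$, a solution with $v=0$ vanishes identically. The *critical horizon* is
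$$T^\star=\inf\{\tau>0:\ (3.2)\text{ with }f=0\text{ has a non-zero solution}\},\qquad\inf\emptyset=\infty.$$
It does not depend on the signals.

**Theorem 3.5.** *For every law of $\theta$, we have $T^\star>0$, and the following hold.*

*(i) If $T<T^\star$, there is a unique equilibrium, and*
$$\nu^B_t=\int_0^t\big(L_{T-s}^{-1}G_{T-s}f_\star\big)(t-s)\,dW^\alpha_s.$$

*(ii) Let $T\ge T^\star$. If (3.2) has no solution for $\tau=T^\star$ and $f=f_\star$, then there is no equilibrium. This is the case for all but finitely many $k^\alpha$ in each bounded interval.*

*Proof.* Identify $\mathcal H_\tau$ with $\mathcal H_1$ through the isometry $u\mapsto\sqrt\tau\,u(\tau\,\cdot)$. Then $V$ becomes $\tau V$, so $0\le\tau\,\partial_\tau K_\theta\le2K_\theta$ and
$$0\le-\partial_\tau(I+K_\theta)^{-1}\le\frac2\tau K_\theta(I+K_\theta)^{-2}\le\frac1{2\tau}I.\tag{3.3}$$
Consequently $L_\tau$ and $G_\tau$ are locally Lipschitz in $\tau>0$, in operator norm. Moreover, $L_\tau-I$ is compact and tends to zero as $\tau\to0$. By the Fredholm alternative, $L_\tau$ is invertible exactly when it is injective. Hence $T^\star>0$ and, since invertibility is an open condition, $L_{T^\star}$ is not invertible when $T^\star<\infty$.

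If $T<T^\star$, then $L_\tau^{-1}G_\tau f_\star$ is continuous and bounded on $(0,T]$, and (i) follows from Lemma 3.4.

Under the hypothesis of (ii), $G_{T^\star}f_\star$ lies outside the closed range of $L_{T^\star}$. Choose $\zeta$ with $L_{T^\star}^*\zeta=0$ and $\langle\zeta,G_{T^\star}f_\star\rangle\ne0$. For $\tau=T-s$ close to $T^\star$, any equilibrium satisfies, almost everywhere,
$$|\langle\zeta,G_\tau f_\star\rangle|=|\langle\zeta,(L_\tau-L_{T^\star})\nu^{B,s}\rangle|\le c\,|\tau-T^\star|\,\|\nu^{B,s}\|$$
for some constant $c$. The left-hand side is bounded away from zero as $\tau\uparrow T^\star$. Thus $\mathbb E\int_0^T\|\nu^{B,s}\|^2ds=\infty$, which contradicts admissibility.

Finally, take any non-zero $\zeta\in\ker L_{T^\star}^*$ and let $\chi=G_{T^\star}^*\zeta$. Since $L_\tau+G_\tau=I+K_B+\delta V^*$, we have $\langle\chi,\zeta\rangle\ge\|\zeta\|^2$, so $\chi\neq0$. The entire function $k\mapsto\int_0^{T^\star}\chi(t)e^{-kt}\,dt$ is therefore not identically zero. The hypothesis of (ii) holds whenever $k^\alpha$ is not one of its zeros. ∎

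### 3.5 Traders with arbitrary inventory penalties

**Theorem 3.6.** *Let $\theta$ have any law. Suppose that $\eta^I\ge\eta^B$, or that $b^2\le16\eta^I\phi^I$ almost surely. Then $T^\star=\infty$, and the game has a unique equilibrium for every $T>0$.*

*Proof.* We take a solution of (3.2) with $f=0$ and show that $v=0$.

First, $v$ is continuous and $\|u_\theta\|\le\beta\tau\|v\|$. A positive maximum of $|x_\theta|$ must be attained in $(0,\tau)$, because $x_\theta(0)=0$ and $(x_\theta^2)'(\tau)=-2Ax_\theta(\tau)^2$. At such a point $x_\theta x_\theta''\le0$, which gives $g\|x_\theta\|_\infty\le\beta\|v\|_\infty$. Hence $x_\theta,x_\theta',x_\theta''$ are bounded uniformly in $\theta$, and we may differentiate under the expectations below.

Set $w=v+\delta x$, so that $w'=hy$.

*Case 1: $\eta^I\ge\eta^B$, that is, $\delta\ge\beta$.* Define
$$z=\delta(x+y),\qquad r=z+v=w+\delta y,\qquad m_\theta=z+\frac\delta\beta u_\theta.$$
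Up to a common factor, these are the price displacement and the marginal prices paid by the broker and by a trader of type $\theta$. From (3.2) we obtain $m_\theta'=\delta gx_\theta/\beta$ and
$$z'=\delta(r-z),\quad z(0)=0,\qquad\quad w'=\frac h\delta(r-w),\quad w(0)=r(0),\tag{3.4}$$
$$m_\theta''=g(m_\theta-z),\qquad m_\theta'(0)=0,\qquad(m_\theta-z)(\tau)=-\frac Ag\,m_\theta'(\tau),\tag{3.5}$$
$$r'=\frac h\delta(r-w)+(\delta-\beta)(r-z)+\beta\big(r-\mathbb E[m_\theta]\big),\qquad\delta(r-z)(\tau)+C(r-w)(\tau)=0.\tag{3.6}$$

Suppose that $\rho=\|r\|_\infty>0$. Integrating (3.4) gives $\|w\|_\infty\le\rho$ and $\|z\|_\infty\le(1-e^{-\delta\tau})\rho<\rho$.

At a maximum point of $m_\theta$ in $[0,\tau)$ we have $m_\theta'=0$ and $m_\theta''\le0$. If the maximum is at $\tau$, then $m_\theta'(\tau)\ge0$. In both cases (3.5) gives $m_\theta\le z$ at that point. The same argument applies to minima, so $\|m_\theta\|_\infty\le\|z\|_\infty<\rho$.

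Changing the sign of the solution if necessary, choose $t_0$ with $r(t_0)=\rho$. If $t_0<\tau$, then (3.6) gives $r'(t_0)>0$, which is impossible. If $t_0=\tau$, the terminal condition in (3.6) fails. Therefore $r=0$, whence $z=0$ and $v=0$.

*Case 2: $\varrho=\delta/\beta<1$ and $g\ge\beta^2/4$ almost surely.* Let $X=\mathbb E[x_\theta^2]\ge x^2$. Then
$$\tfrac12X''=\mathbb E[u_\theta^2+gx_\theta^2]-\beta xv\ge u^2+\tfrac14\beta^2X+\varrho\beta^2x^2-\beta xw.\tag{3.7}$$
Put $\lambda=\varrho+\frac12$ and $\Theta=w^2/h+\lambda X$. Since $(w^2)''/(2h)=hy^2+w(w-\delta x-u)$, completing squares yields
$$\tfrac12\Theta''\ge hy^2+\frac1\lambda\Big(\lambda u-\frac w2\Big)^2+\frac{\varrho+1/4}\lambda\,(\lambda\beta x-w)^2\ge0.$$
Also $\Theta'=2wy+\lambda X'$ vanishes at $0$, so $\Theta'\ge0$ on $[0,\tau]$. As $X'(\tau)=-2\,\mathbb E[Ax_\theta(\tau)^2]\le0$, we get $w(\tau)y(\tau)\ge0$, and hence
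$$w(\tau)v(\tau)=-Cw(\tau)y(\tau)\le0.\tag{3.8}$$

Suppose that $X$ has a positive maximum, attained at $t_0\in(0,\tau]$. Then $X'(t_0)=0$ and $X''(t_0)\le0$; this also holds if $t_0=\tau$, because $X'(\tau)\le0$. At $t_0$, inequality (3.7) gives
$$\beta xw\ge\tfrac14\beta^2X+\varrho\beta^2x^2\ge\beta^2|x|\sqrt{\varrho X}.$$
The middle term is positive, so $x(t_0)\ne0$ and $|w(t_0)|\ge\beta\sqrt{\varrho X(t_0)}>\delta\sqrt{X(t_0)}$. Since $\Theta(\tau)\ge\Theta(t_0)$ and $X(\tau)\le X(t_0)$, it follows that
$$|w(\tau)|\ge|w(t_0)|>\delta|x(\tau)|.$$
Then $w(\tau)v(\tau)=w(\tau)^2-\delta x(\tau)w(\tau)>0$, contrary to (3.8). Thus $X=0$, and the traders' equation gives $v=0$. ∎

### 3.6 Traders with identical inventory penalties

In this subsection $\theta$ is constant, so $x_\theta=x$ and $u_\theta=u$. The traders still receive different private signals.

#### 3.6.1 The closed-form solution

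Let a dot denote differentiation with respect to the time to maturity $\tau$. For $f$ proportional to $f_\star$, the equations in (3.2) become
$$\dot x=-u,\quad\dot y=u-v,\quad\dot u=-gx+\beta(v+f),\quad\dot v=-hy+\delta(u+f),\quad\dot f=k^\alpha f,\tag{3.9}$$
with $u=-Ax$ and $v=-Cy$ at $\tau=0$. The solutions form a three-dimensional space. We use the basis whose values of $(x,y,f)$ at $\tau=0$ are the three unit vectors.

For coordinates $p,q,r$, let $[p,q,r]$ be the determinant with rows $p,q,r$ and one column for each basis solution. Let $[p,q]$ be the analogous determinant for the first two basis solutions. Since $f=0$ for these two, $[p,q,f]=e^{k^\alpha\tau}[p,q]$. Define
$$D=[x,y],\quad P_1=[v,x],\quad P_2=[y,v],\quad P_3=[u,x],\quad P_4=[y,u],\quad P_5=[u,v].$$
Differentiating row by row gives
$$\begin{aligned}\dot D&=P_1-P_3+P_4,&\dot P_1&=hD+\delta P_3+P_5,&\dot P_2&=\delta P_4+P_5,\\ \dot P_3&=\beta P_1,&\dot P_4&=gD+\beta P_2+P_5,&\dot P_5&=gP_1+hP_4,\end{aligned}\tag{3.10}$$
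with $(D,P_1,\dots,P_5)(0)=(1,C,0,0,A,AC)$. Next, let $\Gamma=\sqrt{g+\beta\delta}$ and
$$(N_1,N_2,N_3,N_4)=e^{-k^\alpha\tau}\big([x,y,v],\ [x,y,u],\ [x,u,v],\ [x+y,u,v]+\delta[x,y,u]\big).$$
These functions vanish at $0$, and the same computation gives
$$\begin{aligned}\dot N_1+k^\alpha N_1&=N_4+\delta D,&\dot N_2+k^\alpha N_2&=\beta N_1+N_3+\beta D,\\ \dot N_3+k^\alpha N_3&=hN_2+\beta P_1-\delta P_3,&\dot N_4+k^\alpha N_4&=\Gamma^2N_1+hN_2+\delta N_3+Z,\end{aligned}\tag{3.11}$$
where $Z=\beta(P_1-P_2)+\delta(P_4-P_3)+\beta\delta D$. The system (3.10)–(3.11) is linear with constant coefficients, so all ten functions are given by one matrix exponential.

**Lemma 3.7.** *The horizon $T^\star$ is the first positive zero of $D$, or $\infty$ if there is none. We have $P_1,\dots,P_5\ge0$ on $[0,T^\star)$. If $T^\star<\infty$, then $N_1(T^\star)>0$.*

*Proof.* A non-zero solution of (3.9) with $f=0$ has $x(\tau)=y(\tau)=0$ for some choice of initial values exactly when $D(\tau)=0$. This proves the first claim.

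Recall that a linear system with non-negative off-diagonal coefficients, source and initial value has a non-negative solution. Treating $D$ as a source in (3.10) proves the second claim.

Let $T^\star<\infty$, so that $\delta<\beta$ by Theorem 3.6. We show that the sources in (3.11) are non-negative on $[0,T^\star]$. With $Y=\sqrt\beta P_1-\sqrt\delta P_3$, equations (3.10) give
$$\dot Y+\sqrt{\beta\delta}\,Y=\sqrt\beta\,(hD+P_5)\ge0,\qquad\dot Z=(\beta h+\delta g)D+\beta\delta P_2+\delta P_5\ge0.$$
Since $Y(0),Z(0)\ge0$, we obtain $Z\ge0$ and $\beta P_1\ge\sqrt{\beta\delta}\,P_3\ge\delta P_3$. Hence every $N_i$ is non-negative, and $\dot N_1+k^\alpha N_1\ge\delta D>0$ on $[0,T^\star)$. The last claim follows. ∎

**Theorem 3.8.** *Let $\theta$ be constant. For every $k^\alpha>0$, an equilibrium exists if and only if $D>0$ on $[0,T]$, that is, $T<T^\star$. It is then unique, and*
$$\nu^B_t=\frac{N_1\,\alpha_t/b-P_2\,\bar Q_t-P_1\,\bar Q^B_t}{D},\qquad\bar\nu_t=\frac{N_2\,\alpha_t/b-P_4\,\bar Q_t-P_3\,\bar Q^B_t}{D},$$
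*where the coefficients are evaluated at $T-t$.*

*Proof.* For $T<T^\star$, existence and uniqueness follow from Theorem 3.5. Append any solution of (3.9) to the basis as a fourth column. The determinants with rows $(x,y,v,f)$ and $(x,y,u,f)$ vanish, and expanding them along that column gives
$$Dv=N_1f-P_2x-P_1y,\qquad Du=N_2f-P_4x-P_3y.$$
At calendar time $t$, the equilibrium kernels with index $s\le t$ all satisfy these identities with time to maturity $T-t$. Integrating against $dW^\alpha_s$ yields the formulas.

Let $T\ge T^\star$, and suppose that (3.2) is solvable for $\tau=T^\star$ and $f=f_\star$. Then (3.9) has two independent solutions with $x(T^\star)=y(T^\star)=0$, one with $f=0$ and one with $f\ne0$. The rows $x$ and $y$ of $[x,y,v](T^\star)$ are therefore dependent, so $N_1(T^\star)=0$. This contradicts Lemma 3.7. By Theorem 3.5(ii), there is no equilibrium. ∎

#### 3.6.2 The sharp condition on permanent impact

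The following function depends only on $b,\eta^I,\eta^B$ and $\phi^I$:
$$d(\tau)=\frac1{\Gamma^2}\Big(\frac{\beta\delta}\Gamma\sinh\Gamma\tau+g\tau\cosh\Gamma\tau-\beta(\cosh\Gamma\tau-1)\Big).$$

**Theorem 3.9.** *Fix positive constants $b,\eta^I,\eta^B,\phi^I$ and $T$. The game has an equilibrium for all constants $a^I>0$, $a^B\ge b/2$ and $\phi^B>0$ if and only if $d\ge0$ on $[0,T]$.*

*Proof.* Consider first (3.10) with $h=0$ and initial value $(c_0,c_1,0,0,c_4,c_5)$. Differentiation gives
$$\ddot P_1=\Gamma^2P_1,\qquad\dddot D=\Gamma^2\dot D+2gP_1,$$
with $(P_1,\dot P_1)(0)=(c_1,c_5)$ and $(D,\dot D,\ddot D)(0)=(c_0,\ c_1+c_4,\ gc_0-\beta c_1+2c_5)$. The solution is $D=c_0e_0+c_1d+c_4e_4+c_5e_5$, where
$$e_0=\frac{\beta\delta+g\cosh\Gamma\tau}{\Gamma^2},\qquad e_4=\frac{\sinh\Gamma\tau}\Gamma,\qquad e_5=\frac{2\beta\delta(\cosh\Gamma\tau-1)}{\Gamma^4}+\frac{g\tau\sinh\Gamma\tau}{\Gamma^3}.$$
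Note that $e_0\ge1$ and $e_4,e_5\ge0$.

For $h>0$, treat $hD$ and $hP_4$ as sources in the equations for $P_1$ and $P_5$. Variation of constants gives the renewal identity
$$D(\tau)=\big(e_0+Cd+Ae_4+ACe_5\big)(\tau)+h\int_0^\tau\big\{d(\tau-s)D(s)+e_5(\tau-s)P_4(s)\big\}ds.\tag{3.12}$$

Suppose that $d\ge0$ on $[0,T]$ and that $T^\star\le T$. Lemma 3.7 and (3.12) give $D(T^\star)\ge1$, a contradiction. Hence $T<T^\star$, and an equilibrium exists.

Conversely, suppose that $d(\tau_0)<0$ for some $\tau_0\le T$. Choose $C$ so large that $e_0(\tau_0)+Cd(\tau_0)<0$. By continuity in the parameters, $D(\tau_0)<0$ for all sufficiently small $A,h>0$. By Theorem 3.8, there is no equilibrium for these penalties. ∎

The least favourable case is thus a broker who carries inventory freely but must finish flat, and whose clients need not finish flat.

**Corollary 3.10.** *Let $\theta$ be constant.*

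*(i) Under (1.2), there is a unique equilibrium for all $T,a^I,\phi^B>0$ and $a^B\ge b/2$.*

*(ii) Statement (i) is false if $c_\star$ is replaced by any larger constant.*

*(iii) For every $b>0$ and all $\eta^I<\eta^B$, there are penalties and a horizon for which no equilibrium exists.*

*Proof.* Let $\psi(s)=s\cosh s/(\cosh s-1)$ and $\psi_\star=\min\psi$, so that $c_\star=4\psi_\star^2$. With $s=\Gamma\tau>0$ and $p=g/\Gamma^2\in(0,1)$, the inequality $d(\tau)\ge0$ reads
$$\frac\beta\Gamma\le(1-p)\coth\frac s2+p\,\psi(s).\tag{3.13}$$
In terms of $q=\tanh(s/4)\in(0,1)$,
$$\coth\frac s2=\frac{1+q^2}{2q},\qquad\psi(s)=\frac{1+6q^2+q^4}{2q^2}\operatorname{artanh}q.$$
In particular $\psi\ge(1+6q^2)/(2q)\ge\sqrt6$, so $\psi_\star>1$.

(i) Condition (1.2) says that $\beta^2\le\beta\delta+\psi_\star^2g$, or $(\beta/\Gamma)^2\le1-p+p\psi_\star^2$. For every $r>0$, it follows that
$$\frac\beta\Gamma\le\frac{(\beta/\Gamma)^2+r^2}{2r}\le(1-p)\frac{1+r^2}{2r}+p\,\frac{\psi_\star^2+r^2}{2r}.$$
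To prove (3.13), it therefore suffices to find $r$ with
$$\coth\frac s2\ge\frac{1+r^2}{2r}\qquad\text{and}\qquad2r\psi(s)-r^2\ge\psi_\star^2.$$
If $q\le1/\psi_\star$, both inequalities hold for $r=\psi_\star$. If $q>1/\psi_\star$, take $r=1/q$. The first is then an equality, while
$$2r\psi(s)-r^2=\frac1{q^2}\Big((1+6q^2+q^4)\frac{\operatorname{artanh}q}q-1\Big).$$
The right-hand side is a power series in $q$ with non-negative coefficients. It is therefore at least its value at $q=1/\psi_\star$, which is at least $\psi_\star^2$. So $d\ge0$ everywhere, and Theorems 3.8 and 3.9 apply.

(ii) Let $c>c_\star$ and $b^2=c\,\eta^I\phi^I$. Then (1.2) holds with $c$ in place of $c_\star$, for every $\eta^B$. As $\eta^B\to\infty$, we have $p\to1$ and $\beta/\Gamma\to\sqrt c/2>\psi_\star$. Hence (3.13) fails at a minimiser of $\psi$ for large $\eta^B$, and Theorem 3.9 gives the claim.

(iii) As $\phi^I\to0$, we have $p\to0$ and $\beta/\Gamma\to\sqrt{\eta^B/\eta^I}>1$. Fix $s$ with $\coth(s/2)<\sqrt{\eta^B/\eta^I}$. Then (3.13) fails for small $\phi^I$, and Theorem 3.9 applies again. ∎

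Together with Theorem 3.6, part (iii) gives a dichotomy. For any fixed $b>0$, the game has an equilibrium for every horizon, every population, and all $a^B\ge b/2$ and $\phi^B>0$ if and only if $\eta^I\ge\eta^B$.

## 4 Numerical examples

The simulations in [3] use $T=1$, $\eta^I=10^{-3}$, $\eta^B=1.2\times10^{-3}$ and $\phi^I=\phi^B=10^{-2}$. For these values, (1.1) requires $b\le0.002$. Corollary 3.10 allows $b\le0.040$, for any horizon and any $a^I,\phi^B>0$ and $a^B\ge b/2$. For $b=0.06$ and $s=5$, which corresponds to $\tau\approx0.18$, the left-hand side of (3.13) is about $1.088$ and the right-hand side is about $1.067$. At this level of impact, some choices of $a^I,a^B,\phi^B$ admit no equilibrium.

The next example shows that the almost sure bound in Theorem 3.6 cannot be replaced by the same bound on $\mathbb E[\phi^I]$.

**Proposition 4.1.** *Let $b=2$, $\eta^I=1$, $\eta^B=16$, $\phi^B=1$, $a^B=1+\varepsilon$ and $a^I=\varepsilon$. Let $\phi^I=\varepsilon$ with probability $1-\varepsilon$, and $\phi^I=1/\varepsilon$ otherwise. Then (1.1) holds, but $T^\star<2\pi$ for all small $\varepsilon>0$. In particular, for $T\ge2\pi$ there is no equilibrium, except possibly for finitely many $k^\alpha$ in each bounded interval.*

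*Proof.* Since $\mathbb E[\phi^I]\ge1$, condition (1.1) holds. We have $\beta=1$ and $\delta=h=1/16$. Label the majority type by $1$ and the other type by $2$.

For $\tau\in(0,2\pi]$, consider (3.2) with $f=0$, but replace the conditions $x_1(0)=y(0)=0$ by prescribed values of $x_1(\tau)$ and $y(\tau)$. Type $2$ contributes $\varepsilon(I+K_{\theta_2})^{-1}V^*v$ to $u$, and this term has norm at most $\varepsilon\tau\|v\|$. In integral form, the system for $(x_1,u_1,y,v)$ is thus an $O(\varepsilon)$ perturbation of the terminal value problem for a single type with $g=A=C=0$. The bound holds in operator norm on continuous functions, uniformly in $\tau$.

For small $\varepsilon$, a Neumann series therefore gives a unique solution, which depends continuously on $\tau$ by (3.3). Let $D_\varepsilon(\tau)$ be the determinant of the linear map $(x_1(\tau),y(\tau))\mapsto(x_1(0),y(0))$. As $\varepsilon\to0$, it converges uniformly to the function $D$ of (3.10) with $g=A=C=0$.

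For these limiting parameters, the first basis solution of (3.9) is constant, so $D$ is the $y$-coordinate of the second. It solves $\dddot D=\dot D/8-D/16$ with $(D,\dot D,\ddot D)(0)=(1,0,1/16)$. Hence
$$D(\tau)=\frac3{10}e^{-\tau/2}+\frac{e^{\tau/4}}{10}\Big(7\cos\frac\tau4-\sin\frac\tau4\Big).$$
This function is positive near $0$ and negative at $2\pi$. For small $\varepsilon$, $D_\varepsilon$ thus vanishes at some $\tau<2\pi$, and a null vector gives a non-zero solution of (3.2). Theorem 3.5(ii) completes the proof. ∎

## 5 Conclusion

Under the assumption $2a^B\ge b$, we characterised existence in the game between a broker and informed traders with identical inventory penalties. We also found the exact condition under which existence holds whatever the terminal penalties and the broker's running penalty. If the broker charges at least his own transaction cost, there is a unique equilibrium for every population and every horizon. If he charges less, the equilibrium can disappear at a finite horizon.

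Two questions remain open for heterogeneous traders. When $\eta^I<\eta^B$, our condition $b^2\le16\eta^I\phi^I$ is only sufficient, and the best constant lies between $16$ and $c_\star$. We also do not know whether the exceptional values of $k^\alpha$ allowed by Theorem 3.5 can occur.
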